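# ASYMPTOTIC NORMALITY IN TOTAL VARIATION OF RECURSIVE KERNEL ESTIMATORS OF DISTRIBUTION FUNCTIONS ON FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine at how many equally spaced points of $[0,1]$ a recursive kernel estimator of a distribution function is jointly asymptotically normal in total variation. The kernel is piecewise polynomial with compact support, and the bandwidths are $n^{-\alpha}$ with $0<\alpha<1/2$. The density is bounded, and is smooth, positive and nondegenerate near $[0,1]$. When the mesh is of smaller order than the bandwidth, we find the exact order of the distance to the normal law with the same mean and covariance. For the uniform and biweight kernels with $1/6\le\alpha\le1/3$, normality holds if and only if there are $o(n^{2/3})$ points. For the non-recursive estimator it fails unless there are $o(n^{1/2})$ points.

## 1. Introduction

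Suppose that $X_1,X_2,\dots$ are drawn independently from a distribution function $F$ with density $f$. Given an integrated kernel $K$ and bandwidths $h_j$, put
$$F_n(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{h_j}\Big),\qquad \hat F_n(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).\tag{1.1}$$
The estimator $\hat F_n$ goes back to Nadaraya [9]. Its recursive version $F_n$ is due to Isogai and Hirose [6]. For kernels of order $r$ and smooth $f$, they proved that $n^{1/2}(F_n(x)-F(x))$ is asymptotically normal at a fixed point when $n^{-1/2}\sum_{j\le n}h_j^r\to0$. They also found that $F_n(x)$ and $\hat F_n(x)$ have equivalent mean square errors when $h_n=n^{-\alpha}$ with $1/(2r)<\alpha<1/r$. Slaoui [11, 12] added general stepsizes, second order expansions and pointwise deviation principles.

A recursive estimator is kept in memory through its values on a grid, and this vector is all that remains once the data are discarded. We ask how far the limit theorem of [6] extends to the whole vector, uniformly over all Borel sets.

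Known bounds suggest that the dimension $d$ should be $o(n^{1/2})$. For a multinomial vector with $d$ cells of comparable probabilities, Carter [4] obtained a normal approximation of order $d\log d/\sqrt n$ in Le Cam's distance. Ouimet [10] improved this to $d/\sqrt n$ through a total variation bound for the jittered counts. The fourth-moment bounds over convex sets of Fang and Koike [5] and Zhilova [14] involve $\sum E|\xi_j|^4$, which is at least $d^2/n$ for a standardized sum $\sum\xi_j$. The expansions in total variation of Bally and Caramellino [1] concern a fixed dimension.

We show that the recursive estimator can go well past $n^{1/2}$, and we find where it stops. Let $h_n=n^{-\alpha}$ with $0<\alpha<1/2$, and take the grid of mesh $1/m$ in $[0,1]$, where $mh_n\to\infty$. Under Conditions A and B below, the distance to the normal law with the same mean and covariance has the exact order $\min(1,\varepsilon_n(m))$, where
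$$\varepsilon_n(m)=\Big(\frac m{nh_n}\Big)^{1/2}+\frac{mh_n^{\nu}}{n^{1/2}}+\frac{m^{3/2}}n\tag{1.2}$$
and $\nu$ is an integer determined by the kernel. For $\hat F_n$ the distance is at least of order $\min(1,m/\sqrt n)$. For the uniform kernel and $h_n=n^{-1/3}$, the two estimators are thus equivalent in the sense of [6], yet $F_n$ is normal at $o(n^{2/3})$ points while $\hat F_n$ already fails at $n^{1/2}$ points.

The reason is easiest to see for the uniform kernel. In the second differences of the estimator, $X_j$ leaves two marks of opposite signs, at $X_j-h_j$ and $X_j+h_j$. The skewness in each cell therefore nearly cancels. For $\hat F_n$ the two marks are always the same distance apart, and a cubic statistic detects the pairing. For $F_n$ their distance is spread over about $mh_n$ lags, and the pairing stays hidden until $m$ reaches $nh_n$.

Section 2 contains the assumptions. Section 3 gives dimension-free estimates for sums of independent vectors. In Section 4 we prove that the joint law is smooth in every direction, by an induction over scales. Section 5 evaluates the cumulants. The main theorem and the comparison with $\hat F_n$ are in the last section.

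## 2. Recursive kernel estimators on a grid

In this section we fix the assumptions and the notation. Let $\int k=1$, $K(x)=\int_{-\infty}^xk$, and
$$h_j=j^{-\alpha}\quad\text{with }0<\alpha<1/2,\qquad h=h_n,\qquad s_j=h_j/h .$$

CONDITION A. The kernel $k$ has compact support and is piecewise polynomial with finitely many pieces.

Let $\beta\ge1$ be the least integer such that $k^{(\beta-1)}$ has a jump. The distributional derivative $k^{(\beta)}$ is then a measure
$$\lambda=\sum_{l=1}^L\sigma_l\delta_{u_l}+\lambda_0(u)\,du,\qquad u_1<\dots<u_L,\quad\sigma_l\ne0,$$
where $\lambda_0$ is bounded and has compact support. Let $\nu$ be the least nonnegative integer such that
$$\sum_{l=1}^L\sigma_l^3u_l^{\nu}\ne0 .$$
It exists because a Vandermonde matrix with distinct nodes is invertible.

CONDITION B. The density $f$ is bounded on $R$. On a neighborhood of $[0,1]$ it is positive and of class $C^\nu$. The derivative $f^{(\nu)}$ does not vanish identically on $[0,1]$.

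REMARK 2.1. (i) If $k$ is symmetric and $\beta$ is odd, then $\lambda$ is odd and $\nu\ge1$. This covers all symmetric kernels satisfying Condition A that have a jump, and hence kernels of arbitrarily high order.

(ii) For $k(u)\propto(1-u^2)^p$ on $[-1,1]$ we have $\beta=p+1$. Here $\nu=1$ for even $p$ (uniform, biweight) and $\nu=0$ for odd $p$ (Epanechnikov, triweight). The uniform kernel is the asymptotically optimal nonnegative kernel for $\hat F_n$ (Jones [8]).

For real $m\ge1$ let $x_i=i/m$, $0\le i\le\lfloor m\rfloor$, and $d=\lfloor m\rfloor+1$. Let $\Delta_n(m)$ be the total variation distance between the law of $(F_n(x_i))_i$ and the normal law with the same mean and covariance. Define $\hat\Delta_n(m)$ in the same way for $\hat F_n$. Passing to a subgrid gives
$$\Delta_n(m/p)\le\Delta_n(m),\qquad\hat\Delta_n(m/p)\le\hat\Delta_n(m)\qquad\text{for integers }1\le p\le m.\tag{2.1}$$

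A tilde denotes the Fourier transform, an asterisk the transpose, and $\|T\|$ the Hilbert–Schmidt norm of a tensor $T$. We write $T(v)$ for the contraction of $T$ with $v$ in one argument, and $\kappa_q$ for the $q$th cumulant tensor. Symmetric matrices are ordered as quadratic forms. Outside Section 3, the positive constants $c,C$, and those implied by $\asymp$, depend only on $k,f,\alpha$ unless stated otherwise. Inequalities are asserted for all sufficiently large $n$.

## 3. Sums of independent random vectors

The estimates of this section have constants that depend on neither $d$ nor $n$. Test functions on $R^d$ are bounded together with all their derivatives, and $[\psi]_q=\sup_x\|\nabla^q\psi(x)\|$.

Call a random vector $Z$ *$A$-regular* if
$$|E\,\partial_v\phi(Z)|\le A|v|[\phi]_0\qquad\text{for all }v\text{ and all test functions }\phi .$$
This property survives mixing and the addition of an independent vector. A normal vector with covariance at least $A^{-2}I$ is $A$-regular.

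The first lemma places one derivative on each factor of a convolution, as in Bobkov, Chistyakov and Götze [3]. The Gaussian averaging argument of Marcinkiewicz and Zygmund removes the dimension.

LEMMA 3.1. *Let $Z_1,\dots,Z_Q$ be independent and $A$-regular, and let $\psi(x)=E\phi(x+Z_1+\dots+Z_Q)$. Then $[\psi]_q\le(2A)^q[\phi]_0$ for $0\le q\le Q$.*

PROOF. By adding normal vectors whose variances tend to zero, we may suppose that $Z_i$ has a smooth density $p_i$ with $\int|\partial_vp_i|\le A|v|$. For a matrix $T$ and a standard normal vector $G$ we have $|Tw|=(\pi/2)^{1/2}E|\langle T^*G,w\rangle|$. Hence
$$\int|T\nabla p_i|\le(\pi/2)^{1/2}A\,E|T^*G|\le2A\|T\|.$$
Applying this to the arguments of a $q$-tensor $T$ one at a time, we get
$$\int|\langle T,\nabla p_1(z_1)\otimes\dots\otimes\nabla p_q(z_q)\rangle|\,dz_1\cdots dz_q\le(2A)^q\|T\|.$$
By integration by parts, $|\langle T,\nabla^q\psi(x)\rangle|$ is at most $[\phi]_0$ times the left-hand side. $\square$

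Now let $S=\sum\xi_j$ be a sum of at most $n$ independent centered vectors such that
$$|\xi_j|\le\delta\le n^{-1/7},\qquad\operatorname{Cov}S\le A^2I.\tag{3.1}$$
Let $G$ be an independent centered normal vector with the same covariance, and set
$$\rho(S)=\sum_{q=3}^{13}\|\kappa_q(S)\| .$$

LEMMA 3.2. *Under (3.1) the following hold, with constants depending only on $A$.*

(i) *For $3\le q\le14$, $\|\kappa_q(S)(v)\|\le C\delta^{q-2}|v|$. Hence $\|\kappa_q(S)\|\le Cd^{1/2}\delta^{q-2}$.*

(ii) *If $\operatorname{Cov}S\ge A^{-2}I$ and $[\psi]_q\le n^{q/14}$ for $0\le q\le14$, then $|E\partial_v\psi(S)|\le C|v|$.*

(iii) *$|E\psi(S)-E\psi(G)|\le C(\rho(S)+n^{-1})\max_{q\le14}[\psi]_q$.*

(iv) *$d_{TV}(S,G)\ge c\rho(S)-C\rho(S)^2-Cn^{-1}$.*

PROOF. Write $\kappa_q=\kappa_q(S)$ and $\rho=\rho(S)$.

(i) The tensor $\kappa_q(\xi_j)$ is a fixed linear combination of tensors $E\,\xi_j^{(1)}\otimes\dots\otimes\xi_j^{(q)}$. Here the $\xi_j^{(i)}$ are copies of $\xi_j$, equal within the blocks of a partition and independent across blocks. For a $(q-1)$-tensor $T$, the Cauchy–Schwarz inequality gives
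$$\sum_jE\big|\langle v\otimes T,\xi_j^{(1)}\otimes\dots\otimes\xi_j^{(q)}\rangle\big|\le\delta^{q-2}\sum_jE|\langle v,\xi_j^{(1)}\rangle|\,\|T(\xi_j^{(2)})\|\le A^2\delta^{q-2}|v|\,\|T\|.$$
This proves (i).

For the other parts we use a vector form of the cumulant expansion of Barbour [2]. For $\Psi:R^d\to R^d$ and $2\le Q\le14$,
$$E\langle S,\Psi(S)\rangle=\sum_{p=1}^{Q-1}\frac1{p!}\langle\kappa_{p+1},E\nabla^p\Psi(S)\rangle+O\big(n\delta^{Q+1}[\Psi]_Q\big).\tag{3.2}$$
To verify it, first take a single summand $\xi$ and put $\mu(t)=Ee^{\langle t,\xi\rangle}$. Comparing coefficients in $\nabla\mu=\mu\nabla\log\mu$ shows that the formula is exact for polynomials of degree less than $Q$. On the ball of radius $\delta$, the $p$th derivative of the Taylor remainder of $\Psi$ has norm at most $\delta^{Q-p}[\Psi]_Q$. Also $\|\kappa_{p+1}(\xi)\|\le C\delta^{p+1}$. So the error for one summand is $O(\delta^{Q+1}[\Psi]_Q)$. Applying this to $\xi_j$ given $S-\xi_j$, and summing over $j$, gives (3.2).

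(ii) Take $Q=14$ and $\Psi=\psi\cdot(\operatorname{Cov}S)^{-1}v$. The left-hand side of (3.2) is $O(|v|)$, and the term $p=1$ equals $E\partial_v\psi(S)$. By (i), a term with $p\ge2$ is at most $Cn^{-(p-1)/7+p/14}|v|\le C|v|$. The remainder is at most $Cn^{2-15/7}|v|$.

(iii) Let $W_t=\sqrt t\,S+\sqrt{1-t}\,G$. Apply (3.2), given $G$, with $Q=13$ and $\Psi(x)=\nabla\psi(\sqrt t\,x+\sqrt{1-t}\,G)$. In the derivative of $E\psi(W_t)$, the term $p=1$ cancels against Gaussian integration by parts in $G$. Therefore
$$\frac d{dt}E\psi(W_t)=\sum_{q=3}^{13}\frac{t^{q/2-1}}{2(q-1)!}\langle\kappa_q,E\nabla^q\psi(W_t)\rangle+O(n^{-1}[\psi]_{14}).\tag{3.3}$$
Integration gives (iii), and the same bound for $|E\psi(W_t)-E\psi(G)|$ when $0\le t\le1$.

(iv) Let $|\phi|\le1$ and $\psi(x)=E\phi(x+Z)$, where $Z$ is an independent standard normal vector. By Lemma 3.1, $[\psi]_q\le C$ for $q\le27$. Apply the bound just obtained to the functions $\langle\kappa_q,\nabla^q\psi\rangle$, and insert the result in (3.3). This gives
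$$E\psi(S)-E\psi(G)=\sum_{q=3}^{13}\frac1{q!}\langle\kappa_q,E\nabla^q\phi(G+Z)\rangle+O(\rho^2+n^{-1}).$$
The covariance $\Omega$ of $G+Z$ lies between $I$ and $(1+A^2)I$. By Gaussian integration by parts, the last sum equals $E\phi(G+Z)P(G+Z)$ for a polynomial $P$ of degree at most 13. The orthogonality of Hermite polynomials gives
$$EP(G+Z)^2=\sum_{q=3}^{13}\frac1{q!}\|(\Omega^{-1/2})^{\otimes q}\kappa_q\|^2\ge c\rho^2 .$$
Gaussian polynomials of degree at most 13 satisfy $\|P\|_{L^4}\le3^{13/2}\|P\|_{L^2}$ (Janson [7, Chapter 5]). So $E|P(G+Z)|\ge c\rho$ by Hölder's inequality. Let $\phi$ approximate the sign of $P$. Since $|E\psi(S)-E\psi(G)|\le2d_{TV}(S,G)$, we obtain (iv). $\square$

## 4. Smoothness of the joint law of the estimators

In this section and the next we assume Conditions A and B, and that $m=m_n$ satisfies
$$mh\to\infty,\qquad m\le n^{2/3}.\tag{4.1}$$
We show that a positive fraction of the observations already produces a nearly regular vector.

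Fix $\eta_*,c_0>0$ such that $f\ge c_0$ on $[-3\eta_*,1+3\eta_*]$. Put $\mathbf K_j(y)=(K((x_i-y)/h_j))_i\in R^d$. For $a\in R^d$, let $\tilde a$ be the Fourier transform of $\sum a_i\delta_{x_i}$. For $0<\eta\le\eta_*$, define a positive definite matrix $\Sigma_\eta$ by
$$\langle a,\Sigma_\eta a\rangle=n\int|\tilde a|^2w_\eta^2\,dt,\qquad w_\eta(t)=\min(1,|ht|^{-\beta})\min(\eta,|t|^{-1}).$$
It measures the fluctuation caused by moving each observation a distance of order $\eta$. Clearly
$$\Sigma_{\eta'}\le(\eta'/\eta)^2\Sigma_\eta\qquad\text{for }\eta\le\eta'.\tag{4.2}$$
Write $\Sigma=\Sigma_{\eta_*}$. For $J\subset\{1,\dots,n\}$ set
$$S_J=\Sigma^{-1/2}\sum_{j\in J}\big(\mathbf K_j(X_j)-E\mathbf K_j(X_j)\big).$$
A *$\tau$-block* is a set of at least $\tau n$ consecutive integers in $[\tau n,n]$. In statements about $\tau$-blocks the constants may depend on $\tau$. Finally, let $\zeta$ have the density $\cos^2(\pi z/2)$ on $[-1,1]$.

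LEMMA 4.1. *Let $0<\eta\le\eta_*$.*

(i) *For $j\le n$ and $|y-y'|\le2\eta$,*
$$|\Sigma_\eta^{-1/2}(\mathbf K_j(y)-\mathbf K_j(y'))|\le C(m/n)^{1/2}\log(2+(m\eta)^{-1}).$$

(ii) *Every $S_J$ satisfies (3.1) with $\delta=C(m/n)^{1/2}$ and $A=C$.*

(iii) *For every $\tau$-block $J$, $\ \sum_{j\in J}\int\operatorname{Cov}\mathbf K_j(y+\eta\zeta)\,dy\asymp\Sigma_\eta$.*

PROOF. Fix $a$ and put $g_j=\langle a,\mathbf K_j\rangle$. The Fourier transform of $g_j'$ has modulus $|\tilde a(t)\tilde k(h_jt)|$. Since $|t|^\beta|\tilde k(t)|=|\tilde\lambda(t)|$ and $h_j\ge h$,
$$|\tilde k(h_jt)|\le C\min(1,|ht|^{-\beta}).\tag{4.3}$$
The function $\tilde a$ has period $2\pi m$. For $|t|\le\pi m$ and integers $p\ne0$,
$$\frac{w_\eta(t+2\pi mp)}{w_\eta(t)}\le\frac{w_\eta(\pi mp)}{w_\eta(\pi m)}\le\frac1{|p|}\min\Big(1,\frac{1+(m\eta)^{-1}}{|p|}\Big).\tag{4.4}$$

(i) By Parseval's identity, (4.3) and (4.4),
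$$|g_j(y)-g_j(y')|\le C\int|\tilde a|w_\eta\le C\log(2+(m\eta)^{-1})\int_{|t|\le\pi m}|\tilde a|w_\eta .$$
The Cauchy–Schwarz inequality now gives (i).

(ii) For a fixed $R_0$, every $g_j$ vanishes on $[R_0,\infty)$ and is constant on $(-\infty,-R_0]$. So (i) with $\eta=\eta_*$, used a bounded number of times, bounds the summands. Moreover,
$$\int_{-2R_0}^\infty g_j^2\le\int(g_j(y)-g_j(y+3R_0))^2dy\le Cn^{-1}\langle a,\Sigma a\rangle .$$
The left-hand side also controls $g_j(-\infty)^2$. As $f$ is bounded, $Eg_j(X_j)^2\le Cn^{-1}\langle a,\Sigma a\rangle$.

(iii) Plancherel's theorem gives
$$\int\operatorname{Var}g_j(y+\eta\zeta)\,dy=\frac1{2\pi}\int|\tilde a(t)\tilde k(h_jt)|^2\,\frac{1-|Ee^{\mathrm i\eta t\zeta}|^2}{t^2}\,dt .$$
The last fraction is of exact order $\min(\eta^2,t^{-2})$, so (4.3) gives the upper bound. By (4.4), the range $|t|\le\pi m$ carries a fixed proportion of the integral defining $\Sigma_\eta$. It therefore suffices to prove that
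$$n^{-1}\sum_{j\in J}\Phi_z(j/n)\ge c\quad\text{for }|z|\le\pi mh,\qquad\text{where }\Phi_z(x)=\max(1,|z|^{2\beta})|\tilde k(zx^{-\alpha})|^2 .$$

The interval spanned by $J/n$ contains one of finitely many fixed compact intervals $I_0\subset(0,1]$. On $I_0$, the function $\Phi_z$ is bounded and has Lipschitz constant $O(1+|z|)=o(n)$. Hence the sum is at least $\int_{I_0}\Phi_z-o(1)$, uniformly in $z$. This integral is continuous in $z$. It is positive because $\tilde k$ is entire and $\tilde k(0)=1$. By the Riemann–Lebesgue lemma, as $|z|\to\infty$,
$$\int_{I_0}\Phi_z=\int_{I_0}x^{2\alpha\beta}|\tilde\lambda(zx^{-\alpha})|^2dx\to\sum_l\sigma_l^2\int_{I_0}x^{2\alpha\beta}dx>0 .$$
Thus it is bounded away from zero. $\square$

Next we split the density, a device used for total variation estimates in [1]. Let $U=[-2\eta_*,1+2\eta_*]$. If $Y$ is uniform on $U$ and independent of $\zeta$, then $c_0$ times the density of $Y+\eta\zeta$ is at most $f$. So for each $\eta\le\eta_*$ we may realize the sample as
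$$X_j=Y_j+\eta\iota_j\zeta_j.\tag{4.5}$$
Here the pairs $(\iota_j,Y_j)$ are independent, $\iota_j$ is Bernoulli with mean $c_0$, and $Y_j$ is uniform on $U$ given $\iota_j=1$. The $\zeta_j$ are independent copies of $\zeta$, independent of the $\sigma$-field $\mathcal G$ generated by these pairs.

LEMMA 4.2. *Let $J$ be a $\tau$-block and $\eta_*n^{-\beta-3}\le\eta\le\eta_*$. Put $W=\Sigma_\eta^{-1/2}\sum_{j\in J}\mathbf K_j(X_j)$. Then $\operatorname{Cov}W\ge cI$. The summands of $W$, centered conditionally on $\mathcal G$, have norm at most $n^{-1/7}$, and*
$$cI\le\operatorname{Cov}(W\mid\mathcal G)\le CI\tag{4.6}$$
*with probability at least $1-n^{-1}$.*

PROOF. By Lemma 4.1(i), the conditionally centered summands have norm at most $Cn^{-1/6}\log n\le n^{-1/7}$. For $j\in J$, the function $\mathbf K_j$ is constant on each side of $[-\eta_*,1+\eta_*]$. Hence the integrand in Lemma 4.1(iii) vanishes outside $U$, and $E\operatorname{Cov}(W\mid\mathcal G)\asymp I$. In particular, $\operatorname{Cov}W\ge cI$.

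We use the matrix Chernoff inequality (Tropp [13, Theorem 1.1]). Let $\Gamma$ be a sum of independent nonnegative definite $d\times d$ matrices of operator norm at most $b$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $E\Gamma$. Then $\mu_-I/2\le\Gamma\le2\mu_+I$ with probability at least $1-2d\exp(-\mu_-/(8b))$. Taking $\Gamma=\operatorname{Cov}(W\mid\mathcal G)$ and $b=n^{-2/7}$ proves (4.6). $\square$

PROPOSITION 4.1. *For every $\tau$-block $J$, the law of $S_J$ is within total variation distance $C/n$ of the law of a $C$-regular vector.*

PROOF. Put $\eta_\ell=\eta_*n^{-\beta-3+\ell/14}$ for $0\le\ell\le14(\beta+3)$. We prove the assertion for the vector $W$ of Lemma 4.2 with $\eta=\eta_\ell$. The proof is by induction on $\ell$, for all $\tau$ at once. The last case is the proposition. Since the number of steps does not depend on $n$, the constants may grow from step to step.

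*The case $\ell=0$.* The function $\mathbf K_j$ is polynomial between $O(m)$ knots. With probability $1-O(nm\eta_0)=1-O(n^{-1})$, no $Y_j$ with $\iota_j=1$ lies within $\eta_0$ of a knot of $\mathbf K_j$. Condition on $\mathcal G$, and suppose that this event and (4.6) occur.

Then $W$ is a smooth function $W(z)$ of $z=(\zeta_j)_{j\in J}\in[-1,1]^J$. Denote its Jacobian matrix by $D(z)$. Between knots, $|\mathbf K_j''|\le Cm^{1/2}h^{-2}$. Also $\Sigma_{\eta_0}\ge cnm(mh)^{-2\beta}\eta_0^2I$, because $\int_{|t|\le\pi m}|\tilde a|^2=2\pi m|a|^2$. Thus
$$\|\partial_jD\|\le C\eta_0n^{\beta+1}\le Cn^{-2}.$$
It follows that $W(z)-W(0)-D(0)z$ and $D(z)-D(0)$ are $O(n^{-1})$. By (4.6), $DD^*\asymp I$ throughout the cube.

For a unit vector $v$ put $u=D^*(DD^*)^{-1}v$. Then $Du=v$, $|u|\le C$ and $|\partial_ju|\le Cn^{-2}$. Let $s$ be the vector of logarithmic derivatives of the densities of the $\zeta_j$, evaluated at the $\zeta_j$. Its coordinates are independent, with mean zero and variance $\pi^2$. These densities vanish at $\pm1$, so integration by parts gives
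$$|E\partial_v\phi(W)|=|E\,\phi(W)(\operatorname{div}u+\langle u,s\rangle)|\le[\phi]_0\big(Cn^{-1}+\pi|u(0)|+Cn^{-1}E|s|\big)\le C[\phi]_0 .$$
Thus $W$ is conditionally $C$-regular, except on a $\mathcal G$-event of probability $O(n^{-1})$. Mixing over $\mathcal G$ proves this case.

*From $\ell-1$ to $\ell$.* Divide $J$ into fifteen $(\tau/16)$-blocks $J_0,\dots,J_{14}$, and write $W=W_0+\dots+W_{14}$ accordingly. By the induction hypothesis and (4.2), we may replace $W_1,\dots,W_{14}$ by independent $Cn^{1/14}$-regular vectors $Z_1,\dots,Z_{14}$. The cost in total variation is $C/n$.

By Lemma 3.1, the function $\psi(x)=E\phi(x+\sum Z_i)$ satisfies $[\psi]_q\le Cn^{q/14}[\phi]_0$ for $q\le14$. Use (4.5) on $J_0$ with $\eta=\eta_\ell$. On the event (4.6), Lemma 3.2(ii) applies conditionally on $\mathcal G$, after a translation of $\psi$. It yields
$$|E(\partial_v\psi(W_0)\mid\mathcal G)|\le C|v|[\phi]_0 .$$
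So $W_0+\sum Z_i$ is conditionally $C$-regular on an event of probability at least $1-n^{-1}$. Mixing over $\mathcal G$ completes the induction. $\square$

## 5. Cumulants of the estimators

In this section we evaluate the cumulants by passing to differences of order $\beta+1$.

Let $M$ be the cardinal B-spline of degree $\beta$, that is, the $(\beta+1)$-fold convolution of the indicator of $[0,1]$. Put
$$b_i(y)=m^{1/2}M(my-i)\quad(0\le i\le\lfloor m\rfloor-\beta-1),\qquad b(y)=(b_i(y))_i .$$
Then $|b(y)|\le m^{1/2}$. The spline $B=\sum\theta_ib_i$ is supported in $[0,1]$, and $\|B\|_{L^2}\asymp|\theta|$ by the Riesz basis property of B-splines.

Define a linear map $\theta\mapsto a=\Pi\theta$ by
$$\sum a_i\delta_{x_i}=(-1)^{\beta+1}n^{-1/2}h^\beta B^{(\beta+1)}.$$
Integration by parts gives $\langle\Pi\theta,\mathbf K_j(y)\rangle=n^{-1/2}s_j^{-\beta}\int B(y+h_ju)\lambda(du)$. With $H=\Sigma^{1/2}\Pi$, we therefore have
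$$V_J:=H^*S_J=n^{-1/2}\sum_{j\in J}s_j^{-\beta}(v_j-Ev_j),\qquad v_j=v_j^0+r_j,\tag{5.1}$$
where
$$v_j^0=\sum_l\sigma_lb(X_j+h_ju_l),\qquad r_j=\int b(X_j+h_ju)\lambda_0(u)\,du .$$
We write $V$ for $V_J$ when $J=\{1,\dots,n\}$. It is an affine function of $(F_n(x_i))_i$.

Since $f$ is bounded, $EB(X_j+z)^2\le C|\theta|^2$ for all $z$. So the second moment matrices of $v_j^0$ and $r_j$ are at most $CI$, and $|Ev_j|\le C$. The Cauchy–Schwarz and Young inequalities also give
$$|v_j^0|\le Cm^{1/2},\qquad|r_j|\le Ch^{-1/2},\qquad Er_{j,i}^2\le C(mh)^{-1}.\tag{5.2}$$
In particular, $V_J$ satisfies (3.1) with $\delta=C(m/n)^{1/2}$.

LEMMA 5.1. *For every $J$, $\ \rho(V_J)+\rho(S_J)\le C\varepsilon_n(m)$.*

PROOF. By Lemma 3.2(i), the cumulants of orders $4$ to $13$ of both vectors have norm at most $Cm^{3/2}/n$. It remains to treat the third cumulants.

*Step 1: removal of the remainder.* Suppose that the second moment matrix of $U_1$ is at most $CI$. Then Bessel's inequality gives
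$$\|E\,U_1\otimes U_2\otimes U_3\|^2\le CE|U_2|^2|U_3|^2 .$$
Expand the third tensor power of $v_j^0+(r_j-Ev_j)$. In every term containing $r_j-Ev_j$, take that factor as $U_3$. By (5.2),
$$\|\kappa_3(v_j)-E(v_j^0)^{\otimes3}\|\le C(m/h)^{1/2}.\tag{5.3}$$
These differences contribute at most $C(m/(nh))^{1/2}$ to $\|\kappa_3(V_J)\|$.

*Step 2: terms joining different knots.* The tensor $E(v_j^0)^{\otimes3}$ is a linear combination of the tensors
$$T_j=E\,b(X_j+h_ju_{l_1})\otimes b(X_j+h_ju_{l_2})\otimes b(X_j+h_ju_{l_3}).$$
Each has $O(m)$ nonzero entries, of size $O(m^{1/2})$. Hence $\|T_j\|^2\le Cm^2$.

Suppose that $l_1,l_2,l_3$ are not all equal, say $l_1\ne l_2$. The entry $(i_1,i_2,i_3)$ of $T_j$ vanishes unless
$$|i_1-i_2-mh_j(u_{l_1}-u_{l_2})|\le\beta+1 .$$
Since $h_j-h_{j+1}\ge\alpha h/n$ for $j<n$, a given entry is nonzero for at most $Cn/(mh)$ values of $j$. By the Cauchy–Schwarz inequality,
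$$\Big\|n^{-3/2}\sum_{j\in J}s_j^{-3\beta}T_j\Big\|^2\le Cn^{-3}\cdot\frac n{mh}\cdot nm^2=\frac{Cm}{nh}.$$

*Step 3: terms at a single knot.* Steps 1 and 2 show that
$$\|\kappa_3(V_J)-\Lambda_J\|\le C\Big(\frac m{nh}\Big)^{1/2},\qquad\Lambda_J=n^{-1/2}\int b(y)^{\otimes3}\varphi_J(y)\,dy,\tag{5.4}$$
where $\varphi_J(y)=n^{-1}\sum_{j\in J}s_j^{-3\beta}\sum_l\sigma_l^3f(y-h_ju_l)$. By the definition of $\nu$, there is $c_*\ne0$ such that
$$\sum_l\sigma_l^3f(y-zu_l)=z^\nu\big(c_*f^{(\nu)}(y)+o(1)\big)\qquad\text{as }z\downarrow0,\tag{5.5}$$
uniformly for $y\in[0,1]$. As $f$ is bounded, the left-hand side is $O(z^\nu)$ for all $0<z\le1$. So on $[0,1]$ we have
$$|\varphi_J|\le Cn^{-1}\sum_{j\le n}h_j^\nu\le C(h^\nu+n^{-1/4}).$$
Since
$$mn^{-3/4}\le(m/n)^{1/2}+m^{3/2}/n,\tag{5.6}$$
we obtain $\|\Lambda_J\|\le Cmn^{-1/2}\sup_{[0,1]}|\varphi_J|\le C\varepsilon_n(m)$. This settles $V_J$.

*Step 4: return to $S_J$.* By the definitions,
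$$|H\theta|^2=\int|\tilde B|^2\min(1,|ht|^{2\beta})\min(1,\eta_*^2t^2)\,dt\ge\int_{|t|\ge1/h}|\tilde B|^2dt .$$
The quadratic form $(2\pi)^{-1}\int_{|t|<1/h}|\tilde B|^2$ on $L^2[0,1]$ has trace $(\pi h)^{-1}$. Its restriction to our splines thus has at most $2/(\pi h)$ eigenvalues above $1/2$. Hence $|H\theta|\ge c|\theta|$ on a subspace $\Theta$ whose image $H\Theta$ has codimension at most $C/h$ in $R^d$.

The restriction of $\kappa_3(S_J)$ to $H\Theta$ has norm at most $C\|\kappa_3(V_J)\|$. Apply Lemma 3.2(i) to an orthonormal basis of the orthogonal complement of $H\Theta$. We get
$$\|\kappa_3(S_J)\|^2\le C\|\kappa_3(V_J)\|^2+Ch^{-1}m/n\le C\varepsilon_n(m)^2.\qquad\square$$

We next show that each term of (1.2) is needed.

LEMMA 5.2. *$\rho(V)\ge c\,\varepsilon_n(m)$.*

PROOF. We consider only the indices $i$ with $1/4\le x_i\le3/4$. There are at least $cm$ of them. Since $mh\to\infty$, the functions $b_i(\cdot+h_ju_l)$, $l=1,\dots,L$, have disjoint supports.

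*The third term.* For all $j$ we have $\kappa_4(v_{j,i})\ge-3(\operatorname{Var}v_{j,i})^2\ge-C$. For $j\ge n/2$, we have $|v_{j,i}^0|\ge cm^{1/2}$ with probability at least $c/m$, while $|r_j-Ev_j|=o(m^{1/2})$. So $\kappa_4(v_{j,i})\ge cm$ for these $j$. Hence the $i$th diagonal entry of $\kappa_4(V)$ is at least $cm/n$, and
$$\|\kappa_4(V)\|\ge cm^{3/2}/n.\tag{5.7}$$

*The first term.* Define a signed measure $\omega$ by $\int\chi\,d\omega=\sum_l\sigma_l^2\int\chi(u-u_l)\lambda(du)$. Its Fourier transform is a product of two nonzero entire functions, and so is not identically zero. The functional
$$\mathcal I(\chi)=\int_0^1x^{3\alpha\beta}\int\chi(x^{-\alpha}u)\,\omega(du)\,dx$$
is a finite signed measure. Its Fourier transform at $t>0$ is $\alpha^{-1}t^p\int_t^\infty z^{-p-1}\tilde\omega(z)dz$, where $p=3\beta+1/\alpha$. This is not identically zero either. We may therefore fix a smooth, compactly supported $\chi$ with $\mathcal I(\chi)\ne0$.

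For a given $i$, let $\theta$ have the coordinates $\theta_{i'}=(mh)^{-1/2}\chi((x_{i'}-x_i)/h)$. Then $|\theta|\le C$. The integer translates of $M$ sum to one, so the corresponding spline satisfies
$$h^{1/2}B(y)=\chi((y-x_i)/h)+O((mh)^{-1})$$
uniformly in $y$.

Put $R_j=\langle\theta,v_j\rangle=\int B(X_j+h_ju)\lambda(du)$. We have $|R_j|\le Ch^{-1/2}$, and $v_{j,i}$ and $R_j$ have bounded second moments. By (5.2), the joint cumulant satisfies
$$\operatorname{cum}(v_{j,i},v_{j,i},R_j)=Ev_{j,i}^2R_j+O(1)=\sum_l\sigma_l^2E\,b_i(X_j+h_ju_l)^2R_j+o(h^{-1/2}).$$
In the $l$th expectation only the values $X_j=x_i-h_ju_l+O(1/m)$ matter. Consequently
$$h^{1/2}\operatorname{cum}(v_{j,i},v_{j,i},R_j)=f(x_i)\|M\|_{L^2}^2\int\chi(s_ju)\,\omega(du)+o(1).$$
For each $\tau>0$ this holds uniformly in $i$ and in $j\ge\tau n$. The left-hand side is bounded for all $j$. Let $e_i$ be the $i$th coordinate vector. Summing over $j$ with the weights $n^{-3/2}s_j^{-3\beta}$, we find
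$$\langle\kappa_3(V),e_i\otimes e_i\otimes\theta\rangle=(nh)^{-1/2}\big(f(x_i)\|M\|_{L^2}^2\,\mathcal I(\chi)+o(1)\big).$$
Thus each slice $\kappa_3(V)_{i,i,\cdot}$ has norm at least $c(nh)^{-1/2}$, and
$$\|\kappa_3(V)\|\ge c(m/(nh))^{1/2}.\tag{5.8}$$

*The second term.* If $\alpha\nu>1/4$, then by (5.6) it is at most the sum of the other two. Let $\alpha\nu\le1/4$ and $J=\{1,\dots,n\}$. By (5.5),
$$h^{-\nu}\varphi_J(y)\to c_*f^{(\nu)}(y)\int_0^1x^{\alpha(3\beta-\nu)}dx$$
uniformly on $[0,1]$. By Condition B, there is a fixed interval on which $\varphi_J$ has one sign and $|\varphi_J|\ge ch^\nu$. At least $cm$ diagonal entries of $\Lambda_J$ then exceed $c(m/n)^{1/2}h^\nu$ in modulus. By (5.4) and (5.8),
$$mh^\nu n^{-1/2}\le C\|\Lambda_J\|\le C\|\kappa_3(V)\| .$$
Together with (5.7) and (5.8), this proves the lemma. $\square$

## 6. Asymptotic normality in total variation

In this section we prove the main theorem and compare the two estimators. Recall that $h_n=n^{-\alpha}$ with $0<\alpha<1/2$.

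THEOREM 6.1. *Assume Conditions A and B. There are constants $c,C>0$, depending only on $k,f,\alpha$, with the following property. For every sequence $m=m_n$ with $mh_n\to\infty$, and all sufficiently large $n$,*
$$c\min(1,\varepsilon_n(m))\le\Delta_n(m)\le C\min(1,\varepsilon_n(m)),$$
*where*
$$\varepsilon_n(m)=\Big(\frac m{nh_n}\Big)^{1/2}+\frac{mh_n^\nu}{n^{1/2}}+\frac{m^{3/2}}n .$$

PROOF. Write $\varepsilon=\varepsilon_n(m)$, and note that $\varepsilon\ge n^{-1/2}$.

For the upper bound we may assume $\varepsilon\le1$, so that (4.1) holds. Let $J_1=\{j:j\le n/2\}$ and $J_2=\{j:n/2<j\le n\}$. Let $G_1,G_2$ be centered normal vectors with the covariances of $S_{J_1},S_{J_2}$, independent of each other and of the sample.

Divide $J_2$ into fourteen $(1/30)$-blocks. By Proposition 4.1, $S_{J_2}$ is within $C/n$ in total variation of a sum $Z$ of fourteen independent $C$-regular vectors. For $|\phi|\le1$, Lemma 3.1 shows that $\psi=E\phi(\cdot+Z)$ has $[\psi]_q\le C$ for $q\le14$. Lemmas 3.2(iii) and 5.1 give
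$$d_{TV}(S_{J_1}+S_{J_2},\,G_1+S_{J_2})\le C\varepsilon .$$
Since $J_1$ contains a $(1/5)$-block, Lemma 4.2 gives $\operatorname{Cov}G_1\ge cI$. So $G_1$ is itself a sum of fourteen independent $C$-regular vectors, and the same argument yields
$$d_{TV}(G_1+S_{J_2},\,G_1+G_2)\le C\varepsilon .$$
Total variation is invariant under invertible affine maps. Hence $\Delta_n(m)\le C\varepsilon$.

For the lower bound, first suppose $\varepsilon\le1$. By Lemmas 5.1 and 5.2, $\rho(V)\asymp\varepsilon$. Since $V$ is an affine function of $(F_n(x_i))_i$, Lemma 3.2(iv) gives
$$\Delta_n(m)\ge c\varepsilon-C\varepsilon^2-Cn^{-1}.$$
So there is $\varepsilon_0\in(0,1)$, depending only on $k,f,\alpha$, such that $\Delta_n(m)\ge c\varepsilon$ whenever $\varepsilon\le\varepsilon_0$.

If $\varepsilon>\varepsilon_0$, let $p$ be the least integer with $\varepsilon_n(m/p)\le\varepsilon_0$. Then $\varepsilon_n(m/p)\ge2^{-3/2}\varepsilon_0$. This forces $m/p\ge cn^{1/2}$, and so $hm/p\to\infty$. By (2.1) and the case already treated, $\Delta_n(m)\ge\Delta_n(m/p)\ge c$. $\square$

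COROLLARY 6.1. *Assume Conditions A and B, and put*
$$\gamma=\min\Big(1-\alpha,\ \frac12+\nu\alpha,\ \frac23\Big).$$
*For an arbitrary sequence $m_n\ge1$, we have $\Delta_n(m_n)\to0$ if and only if $m_n=o(n^\gamma)$.*

PROOF. Clearly $\varepsilon_n(m_n)\to0$ if and only if $m_n=o(n^\gamma)$. Put $N_n=n^{\alpha/2+1/4}$. Then $N_nh\to\infty$ and $N_n=o(n^\gamma)$. For the indices with $m_n\ge N_n$, apply Theorem 6.1. For the others, some integer multiple of $m_n$ lies in $[N_n,2N_n]$. Along these indices $\Delta_n(m_n)\to0$, by (2.1) and Theorem 6.1. $\square$

Under the bandwidth condition of [6, Theorem 5.1], the estimator may be centered at $F$ itself.

COROLLARY 6.2. *Assume Conditions A and B. For an integer $r\ge2$, suppose that $\int u^pk(u)du=0$ for $1\le p<r$, that $f$ belongs to the $L^2$-Sobolev space of order $\max(r,\beta)$ on $R$, and that $n^{-1/2}\sum_{j\le n}h_j^r\to0$. Then the total variation distance between the law of*
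$$\big(n^{1/2}(F_n(x_i)-F(x_i))\big)_{0\le i\le\lfloor m_n\rfloor}$$
*and the centered normal law with the same covariance tends to zero if and only if $m_n=o(n^\gamma)$.*

PROOF. First assume (4.1). The Fourier transform of $x\mapsto EK((x-X_j)/h_j)-F(x)$ has modulus $|\tilde f(t)||\tilde k(h_jt)-1|/|t|$. Since $|\tilde k(z)-1|\le C\min(1,|z|^r)$,
$$\frac{|\tilde k(h_jt)-1|}{|t|\,w_{\eta_*}(t)}\le Ch_j^r(1+|t|)^{\max(r,\beta)} .$$
Fourier inversion and the Cauchy–Schwarz inequality give
$$n\Big|\sum_ia_i\big(EF_n(x_i)-F(x_i)\big)\Big|\le C\langle a,\Sigma a\rangle^{1/2}\,n^{-1/2}\sum_{j\le n}h_j^r .$$
By Lemma 4.2, the covariance of $(nF_n(x_i))_i$ is at least $c\Sigma$. Hence the change of centering moves the normal law by at most $Cn^{-1/2}\sum_{j\le n}h_j^r=o(1)$ in total variation. Corollary 6.1 now gives the assertion under (4.1).

For a general sequence, sufficiency follows by refining the grid as in the preceding proof. Necessity follows by passing, along a subsequence, to subgrids with $cn^\gamma\le m\le n^\gamma$. $\square$

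We finally turn to the non-recursive estimator in (1.1).

THEOREM 6.2. *Assume Conditions A and B. If $m=m_n$ satisfies $mh_n\to\infty$, then for all sufficiently large $n$,*
$$\hat\Delta_n(m)\ge c\min(1,mn^{-1/2}).$$
*In particular, for an arbitrary sequence $m_n\ge1$, $\hat\Delta_n(m_n)\to0$ requires $m_n=o(n^{1/2})$.*

PROOF. First let $m\le n^{1/2}$. Define $\hat V$ by the sum in (5.1), with $h_j$ replaced by $h$ and $s_j$ by $1$. It is an affine function of $(\hat F_n(x_i))_i$. The bounds (5.2) and (5.3) remain valid. So $\hat V$ satisfies (3.1) with $\delta=C(m/n)^{1/2}$, and $\rho(\hat V)\le Cmn^{-1/2}$ by Lemma 3.2(i). Moreover,
$$\|\kappa_3(\hat V)-n^{-1/2}E(v_n^0)^{\otimes3}\|\le C(m/(nh))^{1/2}=o(mn^{-1/2}).$$

Let $p$ be an integer nearest to $mh(u_L-u_1)$, and let $1/4\le x_i\le3/4$. The difference $u_L-u_1$ is attained by only one ordered pair of the points $u_l$. Hence the entry $(i,i,i+p)$ of $E(v_n^0)^{\otimes3}$ equals
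$$\sigma_1^2\sigma_L\,E\,b_i(X_n+hu_1)^2\,b_{i+p}(X_n+hu_L).$$
Its modulus is at least
$$cm^{1/2}\min_{|z|\le1/2}\int M(y)^2M(y+z)\,dy\ge cm^{1/2}.$$
There are at least $cm$ such entries, so $\rho(\hat V)\asymp mn^{-1/2}$. Lemma 3.2(iv) gives the assertion when $mn^{-1/2}$ is below a small constant. Larger $m$ are handled by (2.1), as in Theorem 6.1. $\square$

REMARK 6.1. Under Conditions A and B, $\gamma>1/2$ exactly when $\nu\ge1$. In that case, for $n^{1/2}\le m_n=o(n^\gamma)$, the recursive estimator is asymptotically normal in total variation and the non-recursive one is not. For the uniform and biweight kernels,
$$\gamma=\begin{cases}1/2+\alpha,&0<\alpha\le1/6,\\ 2/3,&1/6\le\alpha\le1/3,\\ 1-\alpha,&1/3\le\alpha<1/2 .\end{cases}$$
For the Epanechnikov and triweight kernels, $\gamma=1/2$ throughout. No kernel satisfying Condition A, and no $\alpha\in(0,1/2)$, allows the grid size to reach the order $n^{2/3}$. For $\hat F_n$ we have proved a lower bound only.

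## References

[1] Bally, V. and Caramellino, L.: Asymptotic development for the CLT in total variation distance, *Bernoulli*, **22** (2016), 2442–2485.

[2] Barbour, A. D.: Asymptotic expansions based on smooth functions in the central limit theorem, *Probab. Theory Related Fields*, **72** (1986), 289–303.

[3] Bobkov, S. G., Chistyakov, G. P. and Götze, F.: Fisher information and the central limit theorem, *Probab. Theory Related Fields*, **159** (2014), 1–59.

[4] Carter, A. V.: Deficiency distance between multinomial and multivariate normal experiments, *Ann. Statist.*, **30** (2002), 708–730.

[5] Fang, X. and Koike, Y.: Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls, arXiv:2009.00339 (2020).

[6] Isogai, E. and Hirose, K.: Nonparametric recursive kernel estimators of distribution functions, *Bull. Inform. Cybernet.*, **26** (1994), 87–99.

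[7] Janson, S.: *Gaussian Hilbert Spaces*, Cambridge Univ. Press, Cambridge, 1997.

[8] Jones, M. C.: The performance of kernel density functions in kernel distribution function estimation, *Statist. Probab. Lett.*, **9** (1990), 129–132.

[9] Nadaraya, E. A.: Some new estimates for distribution functions, *Theory Probab. Appl.*, **9** (1964), 497–500.

[10] Ouimet, F.: A precise local limit theorem for the multinomial distribution and some applications, *J. Statist. Plann. Inference*, **215** (2021), 218–233.

[11] Slaoui, Y.: The stochastic approximation method for estimation of a distribution function, *Math. Methods Statist.*, **23** (2014), 306–325.

[12] Slaoui, Y.: Large and moderate deviation principles for nonparametric recursive kernel distribution estimators defined by stochastic approximation method, *Opuscula Math.*, **39** (2019), 733–746.

[13] Tropp, J. A.: User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.

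[14] Zhilova, M.: Sharp and explicit Berry–Esseen inequalities over convex sets, arXiv:2611.13106 (2026).
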